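# The computational complexity of polynomial phase estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a noisy polynomial phase signal of order $m$ can be estimated from $N$ samples by least squares, or by least squares phase unwrapping. Both estimators are accurate, and both have been regarded as expensive. Assuming the strong exponential time hypothesis, we show that the least squares estimator requires worst case time $N^{m(m+1)/2-o(1)}$ for every fixed $m\ge2$. Grid search therefore has the optimal exponent. Under the same hypothesis the unwrapping estimator requires worst case time $N^{m/2-o(1)}$. We then give an algorithm that always computes the unwrapping estimator exactly, and that takes expected time $O(N\log N)$ under the standard noise model.

**Keywords:** polynomial phase signals, phase unwrapping, fine-grained complexity.

## 1. Introduction

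Polynomial phase signals are a standard model for returns from manoeuvring radar targets, for echolocation calls, and for carriers subject to Doppler shift. Writing $e(x)=\exp(2\pi\sqrt{-1}\,x)$, one observes
$$Y_n=\rho\, e(\tilde p(n))+X_n,\qquad n=1,\dots,N,$$
where $\rho>0$, the $X_n$ are noise, and $\tilde p$ is an unknown real polynomial of order (degree at most) $m$.

The least squares estimator of $\tilde p$, which is the maximum likelihood estimator in white Gaussian noise, maximises a periodogram in $m$ variables. The coefficient of $n^d$ must be located to within about $N^{-d}$, so a grid search visits about $N^M$ points, where
$$M=m(m+1)/2.$$
This is $N^3$ for a chirp and $N^6$ for a cubic phase. Many cheaper estimators have been devised, using polynomial phase transforms [5, 6] or phase differences [7, 8]. They do not compute the maximiser, and we know of no earlier lower bound showing that the cost they avoid is necessary.

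McKilliam, Quinn, Clarkson, Moran and Vellambi [1] proved strong consistency and asymptotic normality for another estimator, the *least squares unwrapping* (LSU) estimator. Computing it is a nearest lattice point problem. This takes linear time when $m=0$ [3], but the polynomial time algorithms for general $m$ [2] are slow. The existence of fast algorithms, exact or approximate, is the question left open in [1].

In this paper we treat both estimators. Under the strong exponential time hypothesis (SETH), the exponent $M$ cannot be improved for least squares, even if only a coarse maximiser is wanted. Under the same hypothesis, no algorithm for the LSU estimator has a worst case exponent bounded in $m$. Nevertheless, $O(N\log N)$ operations suffice to solve the LSU problem within any fixed factor $1+\epsilon$ on all data, and to solve it exactly, in expectation, under the noise model of [1].

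The lower bounds store a truth assignment in the digits of the coefficients. The difficulty is that there are $M\log_2N$ binary digits, and nearly all must be usable, although only the $N$ linear forms $p(1),\dots,p(N)$ are available for reading them. We force a sparse random set of digits to vanish. We then find sample times $n$ whose powers $n,n^2,\dots,n^m$ read any desired few digits and otherwise meet only the vanishing ones. Grouping Boolean variables into a bounded number of large variables is a standard device [11, 12]. Plaisted [13] encoded satisfiability in trigonometric polynomials of exponentially large degree, and Micciancio [14] proved hardness of the nearest point problem in a fixed family of lattices built for the purpose. Neither result applies to polynomial phases of fixed order.

The algorithm grows a short list of candidates over longer and longer intervals. This follows the pattern of the Goldreich–Levin algorithm [15] and of hierarchical searches in astronomy [16]. Here Vinogradov's mean value theorem [17] keeps the list short, whatever the data.

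Sections 2 and 3 contain preliminaries, and Section 4 states the theorems. Section 5 deduces the lower bounds from an encoding that is constructed in Section 6. Section 7 gives the algorithms. Three probabilistic lemmas are proved in the appendices.

## 2. Satisfiability

A *$w$-CNF formula* is a conjunction of clauses, each a disjunction of at most $w$ Boolean variables or their negations. We use the randomised form of the following hypothesis [9, 10].

**SETH.** *For every $c<1$ there is a $w$ such that no randomised algorithm decides the satisfiability of $w$-CNF formulas in $v$ variables in time $O(2^{cv})$.*

Randomised algorithms must succeed with probability at least $2/3$. In our lower bounds, each sample is a binary rational with $O(\log N)$ bits. In our upper bounds we count arithmetic operations, comparisons and roundings. Throughout, $m\ge2$ is fixed, $N>m$, and implied constants may depend on $m$.

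## 3. Aliasing and cells

Let $\lceil x\rfloor$ be the integer nearest to $x$, with halves rounded up, and let $\langle x\rangle=x-\lceil x\rfloor$. The function $\langle x\rangle^2$ is 1-Lipschitz, and
$$\langle x\rangle^2=\frac1{12}+\sum_{l\ge1}\frac{(-1)^l}{\pi^2l^2}\cos2\pi lx. \tag{1}$$

Two polynomials are *aliases* if their difference is integer valued on the integers. Given an interval $\mathcal I=\{a+1,\dots,a+n\}$, write
$$p(t)=\sum_{k=0}^m c_k\binom{t-a}{k}.$$
These binomials are an integer basis for the integer valued polynomials [4]. So, up to aliasing, $p$ is a point $c$ of the torus $(\mathbb R/\mathbb Z)^{m+1}$.

For a positive integer $J$, a *$J$-cell* of $\mathcal I$ is a box
$$\prod_{k=0}^m\Big[\frac{l_k}{Jn^k},\frac{l_k+1}{Jn^k}\Big),\qquad l_k\in\{0,\dots,Jn^k-1\}.$$
Its volume is $J^{-m-1}n^{-M}$. Its *corner* is the polynomial $q$ with $c_k=l_k/(Jn^k)$. Every $p$ in the cell satisfies
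$$|p(t)-q(t)|\le\sum_{k=0}^m\frac1{Jk!}<\frac3J,\qquad t\in\mathcal I. \tag{2}$$

Split $\mathcal I$ into two halves, of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. If one half starts at $a'+1$ and has coordinates $c'$, then
$$c_k=\sum_{j\ge k}\binom{a-a'}{j-k}c'_j.$$
Hence $c_k$ varies by $O(1/(Jn^k))$ on a $J$-cell of that half. Such a cell is therefore covered by $O(1)$ $J$-cells of $\mathcal I$, which can be listed in $O(1)$ operations.

Finally, take $\mathcal I=\{1,\dots,N\}$ and put $\|h\|=\max_{1\le n\le N}|h(n)|$. Equivalence of norms on polynomials of order $m$ in the variable $t/N$ shows that a polynomial $h$ with coordinates $c$ satisfies
$$c_k=O(\|h\|N^{-k}),\qquad N\|h\|^2=O\Big(\sum_{n=1}^Nh(n)^2\Big). \tag{3}$$
In particular, only $O((1+rJ)^{m+1})$ corners of $J$-cells have an alias within distance $r$ of a given polynomial.

## 4. The estimators and their complexity

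For $\mu\in\mathbb R^m$ put $p_\mu(n)=\mu_1n+\dots+\mu_mn^m$. After the amplitude and constant phase are eliminated, the least squares estimator is the maximiser of
$$I(\mu)=\Big|\sum_{n=1}^NY_n\,e(-p_\mu(n))\Big|$$
over a search region $\Omega$. We consider two regions, each with an exponent $\omega$:

- the *full region* $\Omega=\mathbb R^m$, with $\omega=M$;
- the *narrow region* $\Omega=\{\mu:|\mu_d|\le N^{1-d}/2\text{ for all }d\}$, on which the instantaneous frequency is bounded, with $\omega=m$.

Call $\mu\in\Omega$ *$\delta$-accurate* if $I(\mu)\ge\max_\Omega I-\delta\max_{\mathbb R^m}I$. For the full region this means $I(\mu)\ge(1-\delta)\max I$.

**Theorem 1.** *Let $m\ge2$, and let $\Omega$ be either region.*

1. *For each fixed $\delta>0$, grid search finds a $\delta$-accurate point in $O(N^\omega\log N)$ operations.*
2. *Assume SETH. For every $\epsilon>0$ there is a $\delta>0$ such that no randomised algorithm finds a $\delta$-accurate point, for all data, in time $O(N^{\omega-\epsilon})$.*

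The LSU estimator uses only the phases $\Theta_n=\angle Y_n/2\pi$. It is a minimiser $\hat p$, over polynomials of order $m$, of
$$S(p)=\frac1N\sum_{n=1}^N\langle\Theta_n-p(n)\rangle^2.$$

**Theorem 2.** *Assume SETH, and let $m\ge3$ and $\epsilon>0$. No randomised algorithm finds a polynomial with $S(p)\le(1+N^{-1/2})\min S$, for all data, in time $O(N^{m/2-\epsilon})$.*

By the *standard noise model* we mean the assumptions under which asymptotic normality is proved in [1]:

- $\Theta_n=\langle\tilde p(n)+\Phi_n\rangle$, where the $\Phi_n$ are independent with a common density $f$ on $[-\frac12,\frac12)$;
- $\mathbb E\langle\Phi_1-x\rangle^2$ is minimised modulo 1 only at $x=0$, where it equals $\sigma^2$;
- $f(\langle x\rangle)$ is continuous at $-\frac12$, and $f(-\frac12)<1$.

The model includes circular Gaussian noise at every fixed signal to noise ratio.

**Theorem 3.** *There are deterministic algorithms with the following properties.*

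1. *(Approximation) For all data and all $0<\epsilon<1$, the first finds $p$ with $S(p)\le(1+\epsilon)\min S$ in $O(\epsilon^{-(m^2+2m+4)}N\log N)$ operations.*
2. *(Exact computation) For all data, the second finds an exact minimiser of $S$ in $N^{O(m^2)}$ operations. Under the standard noise model its expected number of operations is $O(N\log N)$, with a constant depending only on $m$ and $f$.*

Part 1 of Theorem 1 is routine, and is included to show that part 2 is sharp. Part 2 locates the cost in the coarse search, since $\delta$ does not depend on $N$. Theorems 1 and 2 are worst case statements, and their hard inputs are not typical noisy signals. Theorem 3 needs no complexity hypothesis. Taking $\epsilon=N^{-1/2}$ in its first part and comparing with Theorem 2 shows that, under SETH, the exponent of $1/\epsilon$ cannot be reduced below $m-2$.

## 5. Proof of the lower bounds

Let $R$ and $b$ be positive integers, and put $B=2^b$ and $Q=B^R$. A *site* is a pair of integers $(d,s)$ with $1\le d\le m$ and $0\le s<dR$. There are $MR$ sites. We say that $\mu$ is *supported on* a set $V$ of sites if
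$$\mu_d=\sum_{s:(d,s)\in V}\mu_{d,s}B^{-s-1},\qquad \mu_{d,s}\in\{0,\dots,B-1\},$$
for each $d$. Both lower bounds come from the next proposition, which is proved in Section 6.

**Proposition 1.** *Fix $w\ge3$ and $0<\eta<\frac14$. There are an integer $R\ge(m+w+1)/\eta$, a set $U$ containing all but at most $\eta R$ sites, and a constant $K_0$, for which the following holds for all large $b$.*

*Suppose we are given $V\subseteq U$ with $|V|\ge w$, and a $w$-CNF formula in at most $(1-4\eta)b|V|$ variables. In randomised time $Q^{1+o(1)}$ we can compute a number $\tau$ and complex numbers $y_n$, for $|n|<Q/2$, each with $O(\log Q)$ bits and with $\sum|y_n|\le Q^\eta$. With probability $1-o(1)$ as $b\to\infty$, the function*
$$F(\mu)=\sum_n y_n\,e(p_\mu(n))$$
*has these properties:*

- *(a) $|F|\le K_0$ everywhere.*
- *(b) If the formula is unsatisfiable, then $|F|\le\tau$ everywhere.*
- *(c) If it is satisfiable, then $\operatorname{Re}F(\mu)\ge\tau+\frac12$ for some $\mu$ supported on $V$.*

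Below we put $y_{Q/2}=0$. For a formula in $v$ variables we take the least $b$ with $(1-4\eta)b|V|\ge v$, so that
$$Q=O\big(2^{vR/((1-4\eta)|V|)}\big). \tag{4}$$

*Proof of Theorem 1, part 2.* We may assume $\epsilon<\frac12$. Choose $\eta$ so small that
$$c=\frac{\omega-\epsilon}{(1-4\eta)(\omega-2\eta)}<1.$$
Let $w$ be given by SETH for this $c$. Apply Proposition 1 and put $\delta=1/(4K_0)$.

For the full region take $V=U$. For the narrow region take $V=\{(d,s)\in U:s>(d-1)R\}$. In both cases $|V|\ge(\omega-2\eta)R$.

Put $N=Q$ and $Y_n=\overline{y_{n-N/2}}$. Then $I(\mu')=|F(\mu)|$ whenever $p_{\mu'}(n)$ and $p_\mu(n-N/2)$ differ by a constant. In the narrow case, a vector $\mu$ supported on $V$ has $|\mu_d|\le N^{1-d}/B$. So $\mu'_d=O(N^{1-d}/B)$, and $\mu'\in\Omega$ for large $b$.

It follows that a $\delta$-accurate point has $I\ge\tau+\frac14$ if the formula is satisfiable, and $I\le\tau$ otherwise. One evaluation of $I$ to accuracy $\frac1{10}$, taking time $N^{1+o(1)}$, separates the cases. By (4), an algorithm running in time $O(N^{\omega-\epsilon})$ would decide the formula in time $O(2^{cv})$. A bounded number of repetitions restores success probability $2/3$, contradicting SETH. ∎

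The LSU estimator gives every sample the same weight, so for Theorem 2 the $y_n$ must be turned into phases. We do this at random, and repeat the instance often enough to overcome the resulting noise.

*Proof of Theorem 2.* Assume $\epsilon<\frac12$, and choose $\eta$ so small that
$$c=\frac{(2+3\eta)(m/2-\epsilon)}{(1-4\eta)(m-\eta)}<1.$$
Take $w$ from SETH. Apply Proposition 1 with $V=\{(d,s)\in U:s<R\}$, so that $|V|\ge(m-\eta)R$. Put $T=\lceil Q^{1+3\eta}\rceil$ and $N=QT$.

Translation preserves the polynomials of order $m$, so we may index the samples by $n=n_0+Qt$, with $-Q/2<n_0\le Q/2$ and $0\le t<T$. Draw the $\Theta_n$ independently, with density
$$1+Q^{-\eta}\operatorname{Re}\big(y_{n_0}e(\theta)\big),\qquad \theta\in[-\tfrac12,\tfrac12).$$
By (1), with $\gamma=TQ^{-\eta}/(2\pi^2)$,
$$\mathbb E\,NS(p)=\frac N{12}-\frac\gamma T\sum_{t=0}^{T-1}\operatorname{Re}\sum_{n_0}y_{n_0}\,e\big(p(n_0+Qt)\big).$$

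The modulus of each inner sum is a value of $|F|$. If the formula is unsatisfiable, the expectation is therefore at least $N/12-\gamma\tau$ for every $p$. If it is satisfiable, the vector $\mu$ in (c) has $Q\mu_d\in\mathbb Z$ for all $d$. Then $p_\mu$ has period $Q$ modulo 1, and the expectation at $p_\mu$ is at most $N/12-\gamma(\tau+\frac12)$.

Apply Hoeffding's inequality at the $N^{O(1)}$ corners of the $N$-cells, and use (2). With probability $1-o(1)$,
$$\sup_p|NS(p)-\mathbb E\,NS(p)|=O(\sqrt{N\log N}).$$
This is $o(\gamma)$, because $\gamma/\sqrt N\ge Q^{\eta/2}/(2\pi^2)$. Generating the phases to only $O(\log N)$ bits changes $NS$ by $O(1)$, and the factor $1+N^{-1/2}$ changes it by at most $\sqrt N$.

So we can decide the formula by comparing $NS$ at the output with $N/12-\gamma(\tau+\frac14)$. By (4) this takes time $O(2^{cv})$, contradicting SETH. ∎

## 6. Encoding a formula in a periodogram

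We now prove Proposition 1. Constants may depend on $m,w,\eta$ and, once it is chosen, on $R$. They never depend on $b$ or on the formula.

To see the idea, take $m=2$ and $n=aB^i+B^{i'}$. Then
$$p_\mu(n)=2aB^{i+i'}\mu_2+\big(aB^i\mu_1+B^{i'}\mu_1+a^2B^{2i}\mu_2+B^{2i'}\mu_2\big).$$
The first term reads the digit at site $(2,i+i')$. The others are negligible modulo 1 if $\mu$ has runs of zero digits starting at four other sites. Since $i+i'$ can be split in many ways, a sparse set of such runs can serve every reading.

Put
$$\ell=\lceil\sqrt R\rceil,\qquad H=B^{m^2+w+1},\qquad g=m(m^2+w+1)+1.$$
A site $(d,s)$ is *$t$-interior* if $t\ell\le s/d\le R-t\ell$. Consider a finite list of sites $(d_\beta,s_\beta)$, with repetitions allowed. A *splitting* of the list is a family of integers $i=(i_{\beta,j})$, for $1\le j\le d_\beta$, with
$$\sum_j i_{\beta,j}=s_\beta,\qquad |i_{\beta,j}-s_\beta/d_\beta|\le\ell.$$
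A family $k=(k_{\beta,j})$ of nonnegative integers is *balanced* if $k_{\beta,j}$ depends only on $\beta$. Write $|k|$ for the sum of its entries.

**Lemma 1.** *Let $0<\theta<1$. For all large $R$ there is a set $Z$ of at most $\theta R$ sites such that:*

1. *if $(d,s)\in Z$, then $(jd,js)\in Z$ for every positive integer $j\le m/d$;*
2. *every list of at most $(m+1)^w$ sites, all 2-interior, has a splitting $i$ with $(|k|,k\cdot i)\in Z$ for every unbalanced $k$ with $|k|\le m$.*

The proof is in Appendix A. We call the sites in $Z$ *null*, and a splitting as in part 2 *clean*.

Take $\theta=\eta/(2g)$. Let $Z'$ be the set of 2-interior null sites. Let $U$ be the set of 3-interior sites $(d,s)$ for which none of $(d,s),(d,s-1),\dots,(d,s-g+1)$ is null. Then $U$ omits at most $\eta R/2+O(\sqrt R)$ sites. Fix $R\ge(m+w+1)/\eta$ so large that this is at most $\eta R$, and that $\ell>g$. The set $Z$ and the clean splittings are now a finite amount of data, which we build into the reduction.

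If $\mu$ is supported on $U$, it has $g$ zero digits starting at each null site. Hence
$$|\langle B^s\mu_d\rangle|\le B^{-g}\qquad\text{for all }(d,s)\in Z. \tag{5}$$
The next lemma enforces a weaker form of (5) using bounded total weight.

**Lemma 2.** *There are a positive integer $\kappa$ depending only on $m$, constants $P_0\ge0$ and $\Delta>0$, and a function*
$$P(\mu)=\sum_{|n|<Q/2}\pi_n\,e(p_\mu(n)),\qquad \pi_n\ge0,\qquad \sum_n\pi_n=P_0,$$
*with the following properties. If $\mu$ is supported on $U$, then $P(\mu)=P_0+O(1/B)$. For any $\mu\in\mathbb R^m$, if $\operatorname{Re}P(\mu)\ge P_0-\Delta$, then*
$$|\langle\kappa B^s\mu_d\rangle|\le1/H\qquad\text{for all }(d,s)\in Z'. \tag{6}$$

*Proof.* For $(d,s)\in Z'$ take a clean splitting $i_1,\dots,i_d$ of this one site. For $1\le h\le H$ put $n_1=hB^{i_1}$, and $n_j=B^{i_j}$ for $j\ge2$. For $\Gamma\subseteq\{1,\dots,d\}$ put $n_\Gamma=\sum_{j\in\Gamma}n_j$. Define
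$$P(\mu)=\sum_{(d,s)\in Z'}\ \sum_{\Gamma}\ \sum_{t=1}^m\ \frac1H\sum_{h=1}^H e\big(p_\mu(t\,n_\Gamma)\big).$$
The total weight $P_0$ does not depend on $b$. The sample times are $O(HB^{R-\ell})$, so they are less than $Q/2$.

Expanding the powers of $t\,n_\Gamma$ writes $p_\mu(t\,n_\Gamma)$ as a sum of $O(1)$ terms $B^{k\cdot i}\mu_{|k|}$, with integer coefficients of size $O(H^m)$. Each site $(|k|,k\cdot i)$ is null. For unbalanced $k$ this is cleanness, and for balanced $k$ it is part 1 of Lemma 1. Since $H^mB^{-g}=1/B$, the first assertion follows from (5).

For the second, the matrix $(t^j)_{1\le t,j\le m}$ is invertible. So there are integers $\kappa_0\ge1$ and $a_{d,t}$, depending only on $m$, such that
$$\sum_{t=1}^m a_{d,t}\,p_\mu(tn)=\kappa_0\mu_dn^d$$
identically. Also, by inclusion and exclusion,
$$\sum_\Gamma(-1)^{d-|\Gamma|}n_\Gamma^d=d!\,n_1\cdots n_d=d!\,hB^s.$$
Put $\kappa=m!\,\kappa_0$ and $\lambda=\kappa B^s\mu_d$. The two identities express $h\lambda$ as an integer combination of the values $p_\mu(t\,n_\Gamma)$, with bounded coefficients. Using $8\langle x\rangle^2\le1-\cos2\pi x\le2\pi^2\langle x\rangle^2$, we obtain
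$$\frac1H\sum_{h=1}^H(1-\cos2\pi h\lambda)\le K\big(P_0-\operatorname{Re}P(\mu)\big)$$
for a constant $K$. If $|\langle\lambda\rangle|>1/H$, then $|\sum_he(h\lambda)|\le1/(2|\langle\lambda\rangle|)<H/2$, and the left side exceeds $\frac12$. So $\Delta=1/(2K)$ works. ∎

The next lemma says that, when (6) holds, any character in $w$ of the digits is nearly available at a single sample time.

**Lemma 3.** *There is a positive integer $L$, depending only on $m$ and $w$, with the following property. For a site $u=(d,s)$ put*
$$x_u=d!\,L^dB^s\mu_d.$$
*For every $C\subseteq U$ of size $w$, and every $a\in\mathbb Z^C$ with all $|a_u|\le B$, there is an explicit integer $n_C(a)$, with $|n_C(a)|<Q/2$, such that for all $\mu$,*
$$p_\mu(n_C(a))=\sum_{u\in C}a_ux_u+\sum_{(d,s)\in Z'}\gamma_{d,s}\,\kappa B^s\mu_d. \tag{7}$$
*The $\gamma_{d,s}$ are integers of size $O(B^{m^2})$ that do not depend on $\mu$.*

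*Proof.* Write $u=(d_u,s_u)$ for $u\in C$, and give an indeterminate $\zeta_u$ the weight $d_u$. For a vector $\beta\in\mathbb Z_{\ge0}^C$ put
$$(d_\beta,s_\beta)=\sum_{u\in C}\beta_u(d_u,s_u).$$
Let $\mathcal B$ be the set of $\beta\ne0$ with $d_\beta\le m$.

Choose rationals $\chi_\beta$, for $\beta\in\mathcal B$, so that
$$\prod_{\beta\in\mathcal B}\ \sum_{t\ge0}\frac{(\chi_\beta\zeta^\beta)^t}{(t!)^{d_\beta}}=1+\sum_{u\in C}\zeta_u+(\text{monomials of weight greater than }m). \tag{8}$$
This can be done in order of increasing weight, because the coefficient of $\zeta^\beta$ on the left is $\chi_\beta$ plus a polynomial in the $\chi_{\beta'}$ of smaller weight. The $\chi_\beta$ depend only on the list of weights $(d_u)$. There are finitely many such lists, so we can choose one $L$ for which $L$ and every $L\chi_\beta$ are multiples of $\kappa$.

Each ratio $s_\beta/d_\beta$ is a weighted average of the ratios $s_u/d_u$. So the pairs $(d_\beta,s_\beta)$ form a list of at most $(m+1)^w$ sites, all 3-interior. Take a clean splitting $i$ of this list, and put
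$$n=n_C(a)=\sum_{\beta\in\mathcal B}\Big(L\chi_\beta a^\beta B^{i_{\beta,1}}+\sum_{j=2}^{d_\beta}LB^{i_{\beta,j}}\Big).$$
All the exponents lie in $[2\ell,R-2\ell]$. All the coefficients are multiples of $\kappa$ of size $O(B^m)$. In particular $|n|<Q/2$.

For $d\le m$, expand $n^d$ by the multinomial theorem, with terms indexed by the families $k$ with $|k|=d$. An unbalanced $k$ contributes $B^{k\cdot i}$ times a multiple of $\kappa$ of size $O(B^{m^2})$, and $(d,k\cdot i)\in Z'$.

The balanced families together contribute $d!$ times the part of weight $d$ of the left side of (8), evaluated at $\zeta_u=a_uL^{d_u}B^{s_u}$. By (8) this equals
$$d!\,L^d\sum_{u:\,d_u=d}a_uB^{s_u}.$$
Multiplying by $\mu_d$ and summing over $d$ gives (7). ∎

We can now encode the formula. Put
$$E=2^{\lceil\eta b\rceil},\qquad D=B/E^3,\qquad A=DE.$$
For large $b$, after adding unused variables, we can divide the variables into $|V|$ groups of size $\log_2D$, one for each $u\in V$. An assignment is then a vector $\alpha\in\{0,\dots,D-1\}^V$.

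Let $\mathcal C$ be the family of subsets of $V$ of size $w$. For $C\in\mathcal C$, let $\mathcal A_C$ be the set of assignments to the groups in $C$ that satisfy every clause involving only those groups. Thus $\alpha$ satisfies the formula exactly when $\alpha|_C\in\mathcal A_C$ for every $C\in\mathcal C$.

For each $u\in V$ and each value $\alpha\in\{0,\dots,D-1\}$, choose a sign $\xi_{u,\alpha}\in\{\pm1\}$ and an offset $\nu_{u,\alpha}\in\{0,\dots,E-1\}$, all uniformly and independently. Represent the value $\alpha$ by the point
$$z_u(\alpha)=\frac{2E\alpha+\nu_{u,\alpha}}{2A}.$$
For fixed $u$, these points are at least $1/(2D)$ apart modulo 1. We detect them with the Fejér kernel
$$\varphi(x)=\Big(\frac{\sin\pi Ax}{A\sin\pi x}\Big)^2=\sum_{|a|<A}\varphi_a\,e(ax),\qquad \varphi_a=\frac{A-|a|}{A^2}.$$
It satisfies $\sum\varphi_a=1$, $\sum\varphi_a^2\le1/A$ and $0\le\varphi(x)\le\min\{1,(2A\langle x\rangle)^{-2}\}$. Define
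$$G_C(x)=\sum_{\alpha\in\mathcal A_C}\prod_{u\in C}\xi_{u,\alpha_u}\,\varphi\big(x_u-z_u(\alpha_u)\big)\,e(AEx_u)=\sum_a\widehat G_C(a)\,e(a\cdot x).$$
The frequencies satisfy $|a_u|\le2AE\le B$, and $\sum_a|\widehat G_C(a)|\le D^w$. Replacing each character by its sample time gives
$$F_C(\mu)=\sum_a\widehat G_C(a)\,e\big(p_\mu(n_C(a))\big).$$
Whenever (6) holds, Lemma 3 shows that
$$F_C(\mu)=G_C(x)+O(D^wB^{m^2}/H)=G_C(x)+O(1/B). \tag{9}$$

When (6) fails, the trivial bound $D^w$ for $|F_C|$ is far too large. The signs and offsets were chosen at random to obtain the following bound, proved in Appendix B.

**Lemma 4.** *There is a constant $K_1$ such that, with probability $1-o(1)$, we have $|F_C(\mu)|\le K_1$ for all $C\in\mathcal C$ and all $\mu\in\mathbb R^m$.*

*Proof of Proposition 1.* Assume the conclusion of Lemma 4. Choose integers
$$\Lambda_1\ge|\mathcal C|K_1/\Delta,\qquad \Lambda_2\ge4(\Lambda_1P_0+|\mathcal C|K_1)^2,$$
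independent of $b$, and put
$$F_0=\Lambda_1P+\sum_{C\in\mathcal C}F_C,\qquad F=\Lambda_2+F_0,\qquad \tau=\Lambda_2+\Lambda_1P_0+|\mathcal C|-\tfrac34.$$
The constant $\Lambda_2$ is placed at time $n=0$, and coefficients at equal times are added.

Property (a) is immediate. We have $\sum|y_n|=O(D^w)=o(Q^\eta)$. The nonzero coefficients can be computed in time $B^{2w+o(1)}+H^{1+o(1)}=O(Q)$. Rounding the $y_n$ to $O(\log Q)$ bits changes $F$ uniformly by $o(1)$, which the estimates below allow.

For any $x$, let $\alpha_u^*$ be a value for which $z_u(\alpha_u^*)$ is nearest to $x_u$ modulo 1. The separation of the points gives
$$\sum_{\alpha\ne\alpha_u^*}\varphi(x_u-z_u(\alpha))=O(D^2/A^2)=O(E^{-2}).$$
So the terms of $G_C(x)$ with $\alpha\ne\alpha^*|_C$ contribute $O(E^{-2})$ in total. The term with $\alpha=\alpha^*|_C$, if present, has modulus at most 1.

Suppose the formula is unsatisfiable, and take any $\mu$. If $\operatorname{Re}P(\mu)<P_0-\Delta$, then $\operatorname{Re}F_0\le\Lambda_1P_0$ by the choice of $\Lambda_1$. Otherwise (6) and (9) hold, and $\alpha^*|_C\notin\mathcal A_C$ for at least one $C$. In both cases
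$$\operatorname{Re}F_0\le\Lambda_1P_0+|\mathcal C|-1+o(1).$$
Property (b) follows, because
$$|F|\le\Lambda_2+\operatorname{Re}F_0+\frac{|F_0|^2}{2\Lambda_2}\le\Lambda_2+\operatorname{Re}F_0+\frac18.$$

Suppose instead that $\alpha$ is a satisfying assignment. For $u=(d,s)\in V$ put
$$x_u^*=z_u(\alpha_u)+\frac{1-\xi_{u,\alpha_u}}{4AE}\in[0,1),\qquad \mu_{d,s}=\Big\lfloor\frac{Bx_u^*}{d!\,L^d}\Big\rfloor.$$
These digits define a vector $\mu$ supported on $V$, with $x_u=x_u^*+O(1/B)$ modulo 1. Since $E$ is even, $AEz_u(\alpha_u)$ is an integer, and so $e(AEx_u^*)=\xi_{u,\alpha_u}$. As $B=AE^2$, we obtain
$$\xi_{u,\alpha_u}\,\varphi\big(x_u-z_u(\alpha_u)\big)\,e(AEx_u)=1+O(1/E).$$
Also $\alpha^*=\alpha$, so $G_C(x)=1+o(1)$ for every $C$. Condition (5) implies (6), so (9) applies. Finally, Lemma 2 gives $P(\mu)=P_0+o(1)$. Hence $F(\mu)=\tau+\frac34+o(1)$, which proves (c). ∎

## 7. Proof of the upper bounds

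*Proof of Theorem 1, part 1.* The sum defining $I$ is a trigonometric polynomial of degree at most $N^d$ in $\mu_d$. By Bernstein's derivative inequality, its derivative in $\mu_d$ has modulus at most $2\pi N^d\max I$. Fix an even integer $J\ge\pi m/\delta$. The best point of $\Omega$ with $JN^d\mu_d\in\mathbb Z$ for all $d$ is then $\delta$-accurate. Modulo 1 there are $O(N^{\omega-1})$ choices for $(\mu_2,\dots,\mu_m)$. For each choice, one fast Fourier transform of length $JN$ handles all values of $\mu_1$. ∎

We turn to Theorem 3. Put $c_0=m^2+2m+3$.

**Lemma 5.** *For all data and every integer $J\ge2$, we can compute in $O(J^{c_0+1}N\log N)$ operations a list of $O(J^{c_0})$ $J$-cells of $\{1,\dots,N\}$ that contains, up to aliasing, every $p$ with $S(p)\le\frac1{12}-\frac9J$.*

*Proof.* For an interval $\mathcal I$ of length $n$, let $S_{\mathcal I}(p)$ be the average of $\langle\Theta_t-p(t)\rangle^2$ over $t\in\mathcal I$. We construct the corresponding list for $\mathcal I$ recursively.

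If $n=1$, all $J^{m+1}$ cells are candidates. Otherwise, compute the lists for the two halves, and cover each listed cell by $O(1)$ cells of $\mathcal I$, as in Section 3. After duplicates are removed, these are the candidates. Keep a candidate if $S_{\mathcal I}\le\frac1{12}-\frac6J$ at its corner.

If $S_{\mathcal I}(p)\le\frac1{12}-\frac9J$, the same inequality holds on one of the halves. By induction the cell of $p$ is a candidate, and by (2) it is kept.

To bound the length of the list, put $s=M+1$. We use Vinogradov's mean value theorem in the following form [17, equation (7)]: the system
$$t_1^j+\dots+t_s^j=t_{s+1}^j+\dots+t_{2s}^j,\qquad j=1,\dots,m,$$
has $O(n^{2s-M})$ solutions with $1\le t_i\le n$. Expanding and integrating over the torus of coefficients gives, for every integer $l\ge1$ and all data,
$$\int\Big|\frac1n\sum_{t\in\mathcal I}e\big(l\Theta_t-lp(t)\big)\Big|^{2s}dc=O(n^{-M}),$$
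uniformly in $l$. By (1) and Minkowski's inequality,
$$\int\big|\tfrac1{12}-S_{\mathcal I}\big|^{2s}dc=O(n^{-M}).$$

By (2), we have $\frac1{12}-S_{\mathcal I}\ge3/J$ throughout every kept cell. Each cell has volume $J^{-m-1}n^{-M}$, so $O(J^{2s+m+1})=O(J^{c_0})$ cells are kept. Sorting and evaluating the candidates for $\mathcal I$ therefore costs $O(J^{c_0+1}n)$. Summing over the $O(\log N)$ levels of the recursion completes the proof. ∎

For a polynomial $q$, let $\operatorname{fit}(q)$ be the ordinary least squares polynomial fitted to the unwrapped phases $\Theta_n-W_n$, where $W_n=\lceil\Theta_n-q(n)\rfloor$. It costs $O(N)$ operations. Its residual sum of squares is at least $NS(\operatorname{fit}(q))$.

*Proof of Theorem 3, part 1.* Compute the list of Lemma 5. Return the best polynomial among the $\operatorname{fit}(q)$, for listed corners $q$, and the constants $0,1/J,\dots,(J-1)/J$.

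The average of $S$ over all constants is $\frac1{12}$, so one of these $J$ constants has $S\le\frac1{12}+\frac1J$. If $\min S>\frac1{12}-\frac9J$, it is within a factor $1+O(1/J)$ of the minimum.

Otherwise some listed corner $q$ has $\|q-\hat p\|<3/J$, for a suitable alias of $\hat p$. Each number $x=\Theta_n-W_n-\hat p(n)$ then satisfies $|x|\le\frac12+\frac3J$, and hence
$$|x|\le\frac{1+6/J}{1-6/J}\,|\langle x\rangle|.$$
Squaring and summing shows that $S(\operatorname{fit}(q))\le(1+O(1/J))S(\hat p)$. It suffices to take $J=\lceil K/\epsilon\rceil$ for a large constant $K$. ∎

The exact algorithm needs some properties of the residuals $\varrho_n=\langle\Theta_n-\hat p(n)\rangle$ of a minimiser. Assertion (ii) below is Lemma 10 of [1].

**Lemma 6.** *For every polynomial $h$ of order $m$ with $\|h\|\le\frac12$,*
$$N\big(S(\hat p-h)-S(\hat p)\big)=\sum_nh(n)^2-2\sum_n\big(|\varrho_n+h(n)|-\tfrac12\big)_+. \tag{10}$$
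*Consequently:*

- *(i) $S(\hat p-h)\le S(\hat p)+\|h\|^2$.*
- *(ii) $|\varrho_n|\le\frac12-\frac1{2N}$ for every $n$.*
- *(iii) For every $r>0$, at most $4Nr$ residuals satisfy $|\varrho_n|\ge\frac12-r$.*

*Proof.* For all real $t$,
$$\sum_n\varrho_n^2\le NS(\hat p-th)\le\sum_n(\varrho_n+th(n))^2.$$
So $\sum\varrho_nh(n)=0$. Now (10) follows from the identity $\langle x\rangle^2=x^2-2(|x|-\frac12)_+$ for $|x|\le1$, and it implies (i).

The left side of (10) is nonnegative. Taking $h=\pm1/N$ gives (ii). For $r\le\frac14$, taking $h=\pm2r$ shows that at most $2Nr$ residuals of each sign have modulus at least $\frac12-r$. For $r>\frac14$, assertion (iii) is trivial. ∎

Under the noise model there is a converse to (i), proved in Appendix C.

**Lemma 7.** *Assume the standard noise model, and fix $k>0$. There are constants $\gamma,K>0$ such that the following holds with probability $1-O(N^{-k})$. We have $S(\hat p)\le\frac1{12}-\gamma$, and every $p$ with $S(p)\le S(\hat p)+\gamma$ has an alias satisfying*
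$$\|p-\hat p\|\le K\sqrt{S(p)-S(\hat p)}+K\frac{\log N}N.$$

*Proof of Theorem 3, part 2.* The algorithm has three steps.

1. For $J=8,16,32,\dots$, compute the list of Lemma 5. Stop when some listed corner has $S\le\frac1{12}-\frac9J$.
2. While $J\le6N$, double $J$ and replace each cell by its $2^{m+1}$ subcells. Evaluate $S$ at their corners. Discard every cell whose value exceeds the least of these values by more than $(3/J)^2$.
3. Among the remaining corners $q$, return the $\operatorname{fit}(q)$ with the least residual sum of squares.

*Correctness.* When step 1 stops, we have $S(\hat p)\le\frac1{12}-\frac9J$, so the cell of $\hat p$ is listed. By (2) and Lemma 6(i), it is never discarded. At the end $3/J<1/(2N)$. By Lemma 6(ii), its corner then unwraps the data exactly as $\hat p$ does. The residual sum of squares of that fit is $NS(\hat p)$, so step 3 returns a minimiser.

*Worst case cost.* Step 1 stops at the latest when $12/J\le\frac1{12}-S(\hat p)$. By (1), the function $\frac1{12}-S$ on the torus has mean zero and has a Fourier coefficient of modulus $1/(2\pi^2N)$. Its maximum is at least half its $L^1$ norm, and so is at least $1/(4\pi^2N)$. Thus $J=O(N)$ throughout. There are only $J^{m+1}N^M$ cells at any level, so the total cost is $O(N^{c_0+3})$.

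*Implementation.* To save work in steps 2 and 3, mark a sample $n$ as *decided* for a cell with corner $q$ if
$$|\langle\Theta_n-q(n)\rangle|<\tfrac12-\tfrac3J.$$
By (2), its unwrapping is constant on that cell, and it remains marked in all subcells. Each cell stores its undecided samples, together with the $O(1)$ coefficients of the quadratic in $c$ contributed by its decided samples. Subdividing a cell, or computing its fit and residual sum of squares, then costs $O(1)$ plus $O(1)$ for each undecided sample.

*Expected cost.* Apply Lemma 7 with $k=c_0+3$. The exceptional event contributes $O(1)$ to the expected cost, so assume the conclusions of that lemma. Step 1 then stops with $J=O(1)$, after $O(N\log N)$ operations, and leaves $O(1)$ cells. The bounded number of rounds of step 2 with $18/J^2>\gamma$ cost $O(N)$.

In every later round, a surviving corner has $S(q)\le S(\hat p)+18/J^2$ by Lemma 6(i). It therefore has an alias within
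$$r=O\Big(\frac1J+\frac{\log N}N\Big)$$
of $\hat p$. By Section 3 there are $O((1+J\log N/N)^{m+1})$ survivors. An undecided sample of a survivor has $|\varrho_n|\ge\frac12-\frac3J-r$. By Lemma 6(iii), each survivor has $O(N/J+\log N)$ such samples. Summing over powers of two $J=O(N)$, the remaining cost is at most a constant times
$$\sum_J\Big(1+\frac{J\log N}N\Big)^{m+1}\Big(\frac NJ+\log N\Big)=O(N+\log^{m+2}N)=O(N).\qquad∎$$

## 8. Conclusion

Under SETH, the worst case exponent of least squares polynomial phase estimation is exactly $m(m+1)/2$, or exactly $m$ when the instantaneous frequency is bounded. The LSU estimator is also hard in the worst case, but under the noise model of [1] it can be computed exactly in expected time $O(N\log N)$.

We have not determined the worst case exponent of the LSU estimator, which under SETH lies between $m/2$ and $O(m^2)$. The constants in Theorem 3 grow quickly with $m$, and we have not tested the algorithm's speed at practical sample sizes.

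## Appendix A. A set of null sites

*Proof of Lemma 1.* Put each site into a set $Z_0$ independently with probability $\theta'=\theta/(4mM)$. By Markov's inequality, $|Z_0|\le\theta R/m$ with probability at least $\frac34$. Let $Z$ consist of the sites $(jd,js)$ with $(d,s)\in Z_0$ and $1\le j\le m/d$. Then $|Z|\le m|Z_0|$, and part 1 holds.

For part 2, fix a list of at most $(m+1)^w$ sites, all 2-interior. Let $i^0$ be a splitting whose entries are the floors or ceilings of $s_\beta/d_\beta$. Let $\mathcal K$ be the set of unbalanced $k$ with $|k|\le m$. Its size is bounded by a constant $K$ depending only on $m$ and $w$. If $\mathcal K$ is empty, there is nothing to prove.

Each $k\in\mathcal K$ defines a nonzero linear form $o\mapsto k\cdot o$ on the rational vector space
$$\Big\{o:\sum_jo_{\beta,j}=0\text{ for every }\beta\Big\}.$$
So this space contains an integer vector $o$ with $k\cdot o\ne0$ for all $k\in\mathcal K$. It can be chosen to depend only on the list $(d_\beta)$, and so it is bounded independently of $R$.

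Hence, for a constant $c>0$ and large $R$, every $i^0+to$ with integer $1\le t\le c\sqrt R$ is a splitting. Its entries lie in $[\ell,R-\ell]$, so
$$\Sigma_t=\big\{(|k|,\;k\cdot i^0+t\,k\cdot o):k\in\mathcal K\big\}$$
is a set of at most $K$ sites. The splitting is clean if $\Sigma_t\subseteq Z_0$.

Since $k\cdot o\ne0$, each site belongs to at most $K$ of the sets $\Sigma_t$. We can therefore choose $\lfloor c\sqrt R\rfloor/K^2$ or more of them that are pairwise disjoint. Each lies in $Z_0$ with probability at least $\theta'^K$, independently. So the probability that the list has no clean splitting is at most $\exp(-c'\sqrt R)$, for some constant $c'>0$. There are only $R^{O(1)}$ lists, and a union bound completes the proof. ∎

## Appendix B. A uniform bound

We use the following case of an inequality of Pinelis [18, Theorem 3.4]. Let $\psi_1,\dots,\psi_n$ be independent zero mean random vectors in a Hilbert space, with $\|\psi_i\|_2\le a$ and $\sum\mathbb E\|\psi_i\|_2^2\le v$. Then, for $t>0$,
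$$\Pr\Big\{\Big\|\sum_i\psi_i\Big\|_2\ge t\Big\}\le2\Big(\frac{\exp(1)\,v}{ta}\Big)^{t/a}. \tag{11}$$

*Proof of Lemma 4.* First fix $C$ and $\mu$. Let $\mathbf 1$ be the vector of ones, and define the nonrandom function
$$\Psi(z)=\sum_{a\in\mathbb Z^C,\ |a_u|<A}\Big(\prod_{u\in C}\varphi_{a_u}\Big)\,e\big(p_\mu(n_C(a+AE\mathbf 1))-a\cdot z\big).$$
By Parseval's identity, the sum of $|\Psi(z)|^2$ over the grid $z\in\frac1{2A}\{0,\dots,2A-1\}^C$ is
$$(2A)^w\Big(\sum_a\varphi_a^2\Big)^w\le2^w.$$

Define an array $\Xi$, with one index $(\alpha_u,\nu_u)\in\{0,\dots,D-1\}\times\{0,\dots,E-1\}$ for each $u\in C$, by
$$\Xi\big((\alpha_u,\nu_u)_{u\in C}\big)=\begin{cases}\Psi\big((2E\alpha+\nu)/(2A)\big),&\alpha\in\mathcal A_C,\\0,&\text{otherwise.}\end{cases}$$
Distinct indices give distinct grid points, so $\|\Xi\|_2\le2^{w/2}$. By the definition of $F_C$,
$$F_C(\mu)=\sum_\alpha\Xi\big((\alpha_u,\nu_{u,\alpha_u})_{u\in C}\big)\prod_{u\in C}\xi_{u,\alpha_u}.$$

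We perform this sum one site $u$ at a time, conditioning on the signs and offsets at the sites already summed. Let $\Xi'$ be the current array, and let $\Xi'(\alpha,\nu)$ be its slices in the index belonging to $u$. The next array is
$$\Xi''=\sum_{\alpha=0}^{D-1}\xi_{u,\alpha}\,\Xi'(\alpha,\nu_{u,\alpha}).$$
The summands are independent, have zero mean, and have norm at most $\|\Xi'\|_2$. Their expected squared norms add up to $\|\Xi'\|_2^2/E$. By (11), for any $K\ge3$,
$$\Pr\{\|\Xi''\|_2>K\|\Xi'\|_2\}\le2E^{-K}.$$
After $w$ steps we find that $|F_C(\mu)|\le(\sqrt2K)^w$, except with probability at most $2wE^{-K}$.

The function $F_C$ has period 1 in each variable, and its partial derivatives are bounded by $2\pi D^wQ^m\le2\pi Q^{m+1}$. Up to an error $o(1)$, it is therefore enough to bound it on a grid of spacing $Q^{-m-2}$, which has $Q^{m(m+2)}$ points. Since $E\ge Q^{\eta/R}$, a union bound over this grid and over $\mathcal C$ succeeds for any constant $K>Rm(m+2)/\eta$. The lemma holds with $K_1=(\sqrt2K)^w+1$. ∎

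## Appendix C. Quadratic growth near the minimiser

We use two results from [1], both valid under the standard noise model.

- For every $\gamma>0$, the probability that $\sup_p|S(p)-\mathbb ES(p)|>\gamma$ is exponentially small in $N$ [1, Lemma 14].
- If nonrandom polynomials $p_N$ satisfy $\mathbb ES(p_N)\to\sigma^2$, then they have aliases with $\|p_N-\tilde p\|\to0$ [1, Lemma 6].

Both concern only the difference $\tilde p-p$, so they are uniform in $\tilde p$.

*Proof of Lemma 7.* Choose $f^*<1$ and $0<r_0<\frac1{20}$ such that $f(\langle x\rangle)\le f^*$ whenever $|x-\frac12|\le5r_0$.

There is a $\gamma>0$ such that, for all large $N$, every $p$ with $\mathbb ES(p)\le\sigma^2+3\gamma$ has an alias within $r_0$ of $\tilde p$. Otherwise a sequence of counterexamples would contradict the second result above. The average of $\mathbb E\langle\Phi_1-x\rangle^2$ over $x$ is $\frac1{12}$ and its minimiser is unique, so $\sigma^2<\frac1{12}$. We may therefore also assume $\sigma^2+2\gamma\le\frac1{12}$.

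By the first result we may restrict attention to the event $\sup_p|S(p)-\mathbb ES(p)|\le\gamma$. On this event
$$S(\hat p)\le S(\tilde p)\le\sigma^2+\gamma\le\tfrac1{12}-\gamma.$$
Moreover, every $p$ with $S(p)\le S(\hat p)+\gamma$ has an alias within $r_0$ of $\tilde p$. Choosing aliases, we can write $\hat p=\tilde p-\hat\lambda$ and $p=\hat p-h$, with $\|\hat\lambda\|\le r_0$ and $\|h\|\le2r_0$. The residuals are $\varrho_n=\langle\Phi_n+\hat\lambda(n)\rangle$.

We must bound the last sum in (10). First fix nonrandom polynomials $\lambda$ and $h\ne0$, with $\|\lambda\|\le2r_0$ and $\|h\|\le3r_0$, and put
$$\psi_n=2\big(|\langle\Phi_n+\lambda(n)\rangle+h(n)|-\tfrac12\big)_+.$$
These variables are independent and lie in $[0,2\|h\|]$. The variable $\psi_n$ vanishes unless $\langle\Phi_n+\lambda(n)\rangle$ is within $|h(n)|$ of the endpoint $\pm\frac12$ having the sign of $h(n)$. The density there is at most $f^*$, so
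$$\mathbb E\psi_n\le2f^*\int_0^{|h(n)|}t\,dt=f^*h(n)^2.$$

Put $f'=(1+f^*)/2$. The variances of the $\psi_n$ add up to at most $2\|h\|\sum h(n)^2$. Bernstein's inequality for sums and (3) give a constant $c>0$ with
$$\Pr\Big\{\sum_n\psi_n>f'\sum_nh(n)^2\Big\}\le\exp(-cN\|h\|).$$

Take a net of such pairs $(\lambda,h)$ with mesh $N^{-3}$ in the norm $\|\cdot\|$. It has $N^{O(1)}$ elements. If $K$ is large enough, then with probability $1-O(N^{-k})$ we have $\sum\psi_n\le f'\sum h(n)^2$ for every pair in the net with $\|h\|\ge K\log N/(2N)$.

Return to the random pair $(\hat\lambda,h)$. If $\|h\|\le K\log N/N$, the required bound holds. Otherwise choose a pair $(\lambda',h')$ in the net within $N^{-3}$ of it. By Lemma 6(ii), replacing $\hat\lambda$ by $\lambda'$ does not change the unwrapping, so each residual moves by at most $N^{-3}$. Passing to the net therefore changes each sum in (10) by $O(N^{-2})$. Using (3) again,
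$$N\big(S(p)-S(\hat p)\big)\ge(1-f')\sum_nh(n)^2-O(N^{-2})\ge c'N\|h\|^2$$
for a constant $c'>0$ and all large $N$. Enlarging $K$ completes the proof. ∎

## References

1. R. G. McKilliam, B. G. Quinn, I. V. L. Clarkson, B. Moran and B. N. Vellambi, "Polynomial phase estimation by phase unwrapping," arXiv:1211.0374, 2012.
2. R. G. McKilliam, *Lattice theory, circular statistics and polynomial phase signals*, Ph.D. thesis, University of Queensland, 2010.
3. R. G. McKilliam, I. V. L. Clarkson, W. D. Smith and B. G. Quinn, "A linear-time nearest point algorithm for the lattice $A_n^*$," *Proc. ISITA*, 2008.
4. R. G. McKilliam and I. V. L. Clarkson, "Identifiability and aliasing in polynomial-phase signals," *IEEE Trans. Sig. Process.*, vol. 57, pp. 4554–4557, 2009.
5. S. Peleg and B. Friedlander, "The discrete polynomial-phase transform," *IEEE Trans. Sig. Process.*, vol. 43, pp. 1901–1914, 1995.
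6. P. O'Shea, "A fast algorithm for estimating the parameters of a quadratic FM signal," *IEEE Trans. Sig. Process.*, vol. 52, pp. 385–393, 2004.
7. J. Kitchen, "A method for estimating the coefficients of a polynomial phase signal," *Signal Processing*, vol. 37, pp. 463–470, 1994.
8. H. Do, N. Lee and A. Lozano, "Multidimensional polynomial phase estimation," arXiv:2411.06885, 2024.
9. R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. System Sci.*, vol. 62, pp. 367–375, 2001.
10. C. Calabro, R. Impagliazzo and R. Paturi, "The complexity of satisfiability of small depth circuits," *Proc. IWPEC*, 2009.
11. R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoret. Comput. Sci.*, vol. 348, pp. 357–365, 2005.
12. M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," *Proc. SODA*, 2010.
13. D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, pp. 125–138, 1984.
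14. D. Micciancio, "The hardness of the closest vector problem with preprocessing," *IEEE Trans. Inform. Theory*, vol. 47, pp. 1212–1215, 2001.
15. O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," *Proc. STOC*, 1989.
16. N. Meinshausen, P. Bickel and J. Rice, "Efficient blind search: optimal power of detection under computational cost constraints," *Ann. Appl. Stat.*, vol. 3, pp. 38–60, 2009.
17. J. Bourgain, C. Demeter and L. Guth, "Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three," *Ann. of Math.*, vol. 184, pp. 633–682, 2016; arXiv:1512.01565.
18. I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994; arXiv:1208.2200.
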